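# Feature Discrimination Fixes the Worth of a Quantized Sample, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Chen and Li showed that binary and ternary quantization can raise the Fisher discrimination of a single feature, and they observed gains in accuracy. We determine when such gains are available to an optimal classifier. The data form a $d$-dimensional Gaussian mixture at the critical signal scale, with any number of components and any labeling. The classifier may be any rule that sees the test vector through its norm and its inner products with $n=o(d)$ training vectors. This includes nearest neighbors, the usual kernel machines and all rotation-invariant networks. Let $H$ be the entropy of a quantized feature. For $n$ below $2Hd/\log d$, the optimal error is asymptotically that of an explicit Gaussian problem built from Fisher's scatter matrix. When the informative features have equal strength, one quantized sample is therefore worth exactly $\kappa^2$ original samples on every task, where $\kappa$ is the gain in discrimination. The threshold is sharp. Above it, the optimal error on quantized data falls to their Bayes error, while the original data show no such transition.

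## 1 Introduction

Quantization discards information, yet it sometimes improves classification. Lu, Chen and Li (2025) proposed to explain this through feature discrimination, the ratio of inter-class to intra-class scatter. For one feature and two Gaussian classes, they characterized the binary and ternary thresholds that increase this ratio. Their experiments show better accuracy in high dimension, also with many classes and nonlinear classifiers.

The step from discrimination to accuracy was left unproved, and there are two reasons to doubt it. First, a better classifier on the original data might erase the gain. Second, discrimination involves only two moments. Inner products of quantized vectors are exact integers, and they can carry information that these moments do not detect.

We resolve both issues for classifiers that compare a test vector with $n$ training vectors. Below a critical sample size, the integer structure is useless and Fisher's scatter gives the exact optimal error. This holds even when all classes have the same mean, so that the optimal rule is nonlinear. Above the critical size, the integer structure reveals the whole test vector.

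The main difficulty is precision. Near the threshold, the inner products reveal a constant fraction of the entropy of the test vector, which is of order $d$. We must control the information about the label to within $o(1)$. We do so with a local central limit theorem under the posterior, whose relative entropy error is $o(1/n)$ per inner product.

The closest earlier work falls into three groups.

* **Limits of classifiers.** Hall and Pham (2010) proved that the centroid rule is minimax, up to constants, for two classes differing in location. Lower bounds for rotation-invariant learners go back to Ng (2004). Those of Warmuth et al. (2024) assume rotationally symmetric inputs, which excludes quantized data; see also Ghosh et al. (2026). On the hypercube, Glasgow (2023) gave a bound for XOR that is tight up to logarithms. These results do not give the exact error on quantized mixtures.
* **Recovery thresholds.** Our critical size is the coin-weighing threshold of Erdős and Rényi (1963), and our decoding step is their counting argument. Scarlett and Cevher (2017) and Niles-Weed and Zadik (2021) study related transitions for recovering the hidden vector. We instead identify the statistical problem that remains below the threshold.
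* **Methods.** We use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Showing that each new measurement is conditionally Gaussian is the strategy of Reeves (2017) and Reeves and Pfister (2019). They treat Gaussian measurements with added noise. Ours are discrete and noiseless, and the errors must sum to $o(1)$.

## 2 Problem Formulation

Throughout, $d\to\infty$, $n\to\infty$ and $n=o(d)$. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

### 2.1 Quantization functions

We compare three maps, applied to each coordinate:
$$f_o(t)=t,\qquad f_b(t)=\mathbb 1\{t>\tau\},\qquad f_t(t)=\mathbb 1\{t>\tau\}-\mathbb 1\{t<-\tau\}.$$
The threshold $\tau$ is fixed, and it is positive for $f_t$. For a given $f$, let $P_0$ be the law of $f(g)$ with $g\sim N(0,1)$. Write $\bar f$ for its mean and $v$ for its variance. For the two quantizers, let $H$ be its entropy and set
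$$n_c=\frac{2Hd}{\log d}.$$

### 2.2 Data distributions

**Assumption 1.** Fix $\bar\mu<1$ and $C_0$. A label $y$ in a countable set and a component mean $u\in[-\bar\mu,\bar\mu]^d$ have an arbitrary joint law, subject to
$$\|u\|^2\le C_0\sqrt{d/n}.$$
Given $(y,u)$, the features $X_j\sim N(u_j,1-u_j^2)$ are independent, and we observe $x=f(X)$. For $f_b$ we also require $\sum_ju_j=o(\sqrt d)$, uniformly in $u$.

The choice $y=\pm1$ with equal probabilities and $u=y\boldsymbol\mu$ is the synthetic model of Lu, Chen and Li. In general a class may have infinitely many components, so its features need not be independent or Gaussian. The scale $\sqrt{d/n}$ is the one at which the two-class problem is neither trivial nor impossible (Corollary 7).

The extra condition for $f_b$ prevents the label from being read off the number of ones. It holds automatically if $u$ has $O(\sqrt{d/n})$ nonzero entries.

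### 2.3 Feature discrimination

**Definition 2.** The standardized component mean and the scatter matrix are
$$\nu(u)=\frac{E[x\mid u]-\bar f\mathbf 1}{\sqrt v},\qquad B=E\big[\nu(u)\nu(u)^\top\big].$$
For a vector-valued map $a$, let $\mathcal R(a)$ be the least error in predicting $y$ from $a(u)+g$, where $g$ is an independent standard Gaussian vector. The *discrimination error* is
$$\mathcal E_n(f)=\mathcal R\big(\sqrt{n/d}\;B^{1/2}\nu\big).$$

Thus $B$ is Fisher's between-component scatter, taken about the background mean and divided by the background variance.

### 2.4 Classifiers and goal

Let $(x_k,y_k)$, $k\le n$, be independent copies of the test pair $(x,y)$, with component means $u^{(k)}$.

**Definition 3.** A *similarity classifier* is any randomized function of
$$(x_k,y_k)_{k\le n},\qquad \|x\|^2,\qquad \langle x_1,x\rangle,\dots,\langle x_n,x\rangle .$$
It may depend on the data distribution. We write $R_n(f)$ for the infimum of the error probability over these classifiers.

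This class contains KNN with Euclidean or cosine distance, and dot-product and radial kernel machines, however they are trained. It contains every rotation-invariant learner, because a Gram matrix determines its vectors up to an orthogonal map. Examples are networks trained by gradient descent whose first layer is fully connected and isotropically initialized (Warmuth et al., 2024).

Some restriction is necessary, since an unrestricted classifier can quantize its own input. Our goal is to compute $R_n(f)$.

## 3 Classification Analysis

### 3.1 Theoretical results

All results are under Assumption 1. The proofs are in Appendix A.

**Theorem 4 (Original data).** $R_n(f_o)=\mathcal E_n(f_o)+o(1)$.

**Theorem 5 (Binary and ternary data).** Let $f\in\{f_b,f_t\}$ and fix $\varepsilon>0$.

(a) If $n\le(1-\varepsilon)n_c$, then $R_n(f)=\mathcal E_n(f)+o(1)$.

(b) If $n\ge(1+\varepsilon)n_c$, then $R_n(f)$ is within $o(1)$ of the Bayes error for predicting $y$ from the whole vector $x$.

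(c) Suppose that each inner product is replaced by a function of $(\langle x_k,x\rangle,x_k,\|x\|^2)$ taking at most $M$ values, where $n\log M=o(d)$. Then every classifier has error at least $\mathcal E_n(f)-o(1)$, on either side of $n_c$.

**Corollary 6 (Worth of a quantized sample).** Suppose $u\in\{0,\pm\mu\}^d$ with $\mu>0$, and put $\sigma^2=1-\mu^2$. For $f_b$ with $\tau=0$, and for $f_t$, define respectively
$$\kappa=\frac{(2\Phi(\mu/\sigma)-1)^2}{\mu^2},\qquad 
\kappa=\frac{\big(\Phi(\frac{\mu-\tau}{\sigma})-\Phi(\frac{-\mu-\tau}{\sigma})\big)^2}{2\Phi(-\tau)\,\mu^2}.$$
If $n\le(1-\varepsilon)n_c$, then for every joint law of $(y,u)$,
$$R_n(f)=R_{\lceil\kappa^2n\rceil}(f_o)+o(1).$$

**Corollary 7 (Two classes).** Let $u=y\boldsymbol\mu$ with $y$ uniform on $\{\pm1\}$. Let $f$ be $f_o$, $f_t$, or $f_b$ with $\tau=0$, and assume $n\le(1-\varepsilon)n_c$ for the quantizers. With independent samples $x_\pm,x'_\pm$ from the two classes, put
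$$D_f=\frac{E\|x_+-x_-\|^2}{E\|x_+-x_+'\|^2+E\|x_--x_-'\|^2}.$$
Then
$$R_n(f)=\Phi\big(-\sqrt{nd}\,(D_f-\tfrac12)\big)+o(1).$$
After subtracting $\bar f$ from the features, this error is attained by the centroid rule $\operatorname{sign}\sum_ky_k\langle x_k,x\rangle$ and by the hard-margin linear SVM without offset.

**Remarks.**

1) $D_f$ is the discrimination of Lu, Chen and Li, evaluated on whole vectors. In Corollary 7, suppose quantization raises $\sqrt{nd}(D_f-\frac12)$ by a nonvanishing amount. Then a linear SVM on the quantized data beats *every* similarity classifier on the original data.

2) The theorems also cover problems where centroids are useless. Let the classes be $\{\pm u'\}$ and $\{\pm u''\}$, with equal weights, where $u',u''\in\{0,\pm\mu\}^d$ have disjoint supports of equal size. For the maps of Corollary 7, the Gaussian problem is solved by comparing the absolute values of two coordinates. This gives $\mathcal E_n=2\Phi(t)\Phi(-t)$ with $t=\frac12\sqrt{n/d}\,\|\nu(u')\|^2$.

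3) The transition is a true jump. Take one informative feature, $u=y\mu e_1$ with $\mu$ fixed, and $\tau=0$. Then $R_n(f_o)\to\frac12$ for all $n=o(d)$. In contrast, $R_n(f_b)$ falls at $2d/\log_2d$ from $\frac12$ to $\Phi(-\mu/\sigma)$, the Bayes error of the original data. Our classifier above $n_c$ uses exhaustive search. Part (c) shows that it also needs precise inner products.

4) The proof of Theorem 5 uses Gaussianity only to check (Q1)–(Q3) in Appendix A.3. It applies to any conditionally independent features with those properties.

### 3.2 Numerical illustration

The table evaluates $\kappa^2$, the number of original samples that one quantized sample replaces.

| | $\mu\to0$ | $\mu=0.5$ | $\mu=0.8$ | $\mu=0.95$ |
|---|---|---|---|---|
| Binary, $\tau=0$ | 0.41 | 0.58 | 1.09 | 1.22 |
| Ternary, $\tau=0.4$ | 0.62 | 0.83 | 1.42 | 2.20 |
| Ternary, $\tau=0.6$ | 0.66 | 0.82 | 1.20 | 2.33 |

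As $\mu\to0$, $\kappa$ becomes the classical efficacy of a quantized detector (Kassam, 1977). Letting $\mu\to1$ and then $\tau\uparrow1$, the ternary value of $\kappa^2$ tends to $(2\Phi(-1))^{-2}\approx9.9$.

For binary quantization at $\tau=0$, the condition $\kappa>1$ coincides with the one-feature condition of Lu, Chen and Li. For ternary quantization the two differ, because the relevant variance is that of the uninformative features. At $\mu=0.8$ and $\tau=0.6$, their condition fails although $\kappa>1$.

## 4 Conclusion

Below $2Hd/\log d$ samples, the component means and the background variance describe the entire effect of quantization on optimal similarity classification. Above that size, discreteness gives a second advantage, which discrimination cannot see.

The results do not cover strongly correlated background features, sample sizes comparable to $d$, or coordinate-based rules such as decision trees. For general mixtures, the optimal rule uses the data distribution. A particular rule such as KNN obeys our lower bounds but need not attain them.

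## Appendix A. Proofs for Section 3

Put $J=\sqrt{d/n}$, so that $J\to\infty$, $J=o(\sqrt d)$ and $nJ/d\to0$. Positive constants $c,C$ do not depend on $d$. The coordinate $\nu_j$ is a smooth function of $u_j$ that vanishes at zero, so $\|\nu(u)\|^2\le CJ$.

### A.1 Three lemmas

**Lemma 8.** Let $a$ be a random map independent of $(y,u)$, and let $b$ be a map with $\|b\|^2\le C$. Suppose that
$$\langle a(u),a(u')\rangle-\langle b(u),b(u')\rangle\to0$$
in probability, both for $u'=u$ and for an independent copy $u'$. Then $E\mathcal R(a)-\mathcal R(b)\to0$.

*Proof.* Setting $a(u)=0$ when $\|a(u)\|^2>C+1$ changes the error by $o(1)$, so we may assume that $a$ is bounded too. With $\Lambda_u=\exp(\langle a(u),g\rangle-\|a(u)\|^2/2)$,
$$1-\mathcal R(a)=E_g\max_{l}E_{y,u}[\mathbb 1\{y=l\}\Lambda_u].$$
Replace the inner expectation by an average over $N$ independent copies of $(y,u)$. The squared errors, summed over $l$, have expectation at most $E\Lambda_u^2/N\le C/N$. So the expression changes by at most $C/\sqrt N$.

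Given the copies, the new expectation over $g$ is a continuous function of the Gram matrix of their images under $a$. It depends on the labels only through one of finitely many partitions. The same holds for $b$. Apply uniform continuity on bounded Gram matrices, and then let $N\to\infty$. ∎

Define $a_*(u)=d^{-1/2}\big(\langle\nu(u^{(k)}),\nu(u)\rangle\big)_{k\le n}$. Given $u,u'$, the product $\langle a_*(u),a_*(u')\rangle$ is a sum of $n$ independent terms of size $O(1/n)$, with mean $(n/d)\nu(u)^\top B\nu(u')$. Lemma 8 therefore gives
$$E\mathcal R\big((1+o(1))a_*\big)=\mathcal E_n(f)+o(1).\tag{1}$$

**Lemma 9.** If $\Xi$ has columns $x_k-\bar f\mathbf 1$, then $\|\Xi^\top\Xi/(dv)-I\|\to0$ in probability.

*Proof.* Condition on the $u^{(k)}$. The mean of $\Xi$ has squared norm at most $CnJ=o(d)$. For the centered matrix $\tilde\Xi$ and a unit vector $z$, the quantity $\|\tilde\Xi z\|^2$ is a sum of $d$ independent, uniformly subexponential variables. Its mean is $dv+o(d)$. Bernstein's inequality and a $\frac14$-net of size $9^n=e^{o(d)}$ finish the proof. ∎

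**Lemma 10.** Let $\zeta_1,\dots,\zeta_d$ be independent. Suppose each takes two or three values spaced one apart, each with probability at least $c_0$. Let $b\in\{0,\pm1,\pm2\}^d$ have $t\ge1$ nonzero entries. Then
$$\sup_rP(\langle\zeta,b\rangle=r)\le\min\{1-c_0,\;C/\sqrt t\}.$$
If at least $cd$ entries of $b$ equal $\pm1$, the supremum is at most $(1+C/d)/\sqrt{2\pi W}$, where $W=\operatorname{Var}\langle\zeta,b\rangle$.

*Proof.* Conditioning on all coordinates but one gives $1-c_0$. Let $\varphi_j$ be the characteristic function of $\zeta_j$. The supremum is at most $\frac1{2\pi}\int_{-\pi}^\pi\prod_j|\varphi_j(b_js)|\,ds$. Since $|\varphi_j(s)|^2=E\cos(s(\zeta_j-\zeta_j'))$ for an independent copy $\zeta_j'$,
$$|\varphi_j(s)|\le e^{-c(1-\cos s)},\qquad |\varphi_j(s)|\le e^{-s^2\operatorname{Var}(\zeta_j)/2+Cs^4}.$$
At least $t/2$ nonzero entries share one absolute value, so the first bound gives $C/\sqrt t$.

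For the last claim, the range $|s|>d^{-1/4}$ contributes at most $e^{-c\sqrt d}$. On the remaining range, the integrand is at most $e^{-Ws^2/2}(1+Cds^4)$, and $W\asymp d$. ∎

### A.2 Proof of Theorem 4

Let $\Pi$ project onto the span of the training vectors, and let $\Sigma=I-\operatorname{diag}(u_j^2)$. The classifier's view of $x$ is equivalent to the pair $(\Pi x,T)$, where $T=\|(I-\Pi)x\|^2$.

Given $(\Xi,u)$, we have $\Pi x\sim N(\Pi u,\Pi\Sigma\Pi)$. Its relative entropy from $N(\Pi u,\Pi)$ is at most $C\operatorname{tr}(\Pi(I-\Sigma))$. By Lemma 9, with probability tending to one this is at most
$$\frac Cd\sum_{j,k}u_j^2x_{kj}^2=O_P(nJ/d)=o_P(1).$$

Given also $\Pi x$, the vector $(I-\Pi)x$ is Gaussian, with some mean $z$. Its covariance has rank $d-n$ and equals $\Sigma$ minus a positive semidefinite matrix of rank $n$. By interlacing, its nonzero eigenvalues lie in $[1-\bar\mu^2,1]$ and sum to at least $d-n-\|u\|^2$. Since $E[T\mid\Xi,u]\le d-n+\|u\|^2$, we get $E\|z\|^2\le CJ=o(\sqrt d)$.

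Hence the conditional law of $(T-d+n)/\sqrt{2(d-n)}$ tends to $N(0,1)$ in probability. Its characteristic function has modulus at most $(1+cs^2/d)^{-d/8}\le(1+cs^2/8)^{-1}$. Fourier inversion and Scheffé's lemma give convergence in total variation.

Thus $T$ may be discarded, and $R_n(f_o)=E\mathcal R(u\mapsto\Pi u)+o(1)$. Finally, $E\|\Xi^\top u/\sqrt d-a_*(u)\|^2\le CnJ/d$. By Lemma 9,
$$\langle\Pi u,\Pi u'\rangle=u^\top\Xi(\Xi^\top\Xi)^{-1}\Xi^\top u'=\langle a_*(u),a_*(u')\rangle+o_P(1).$$
Lemma 8 now applies as in (1). ∎

### A.3 Proof of Theorem 5: upper bounds

Let $P_u=\bigotimes_jP_{u,j}$ be the law of $x$ given $u$, and let $S$ be the number of nonzero entries of $x$. Uniformly in $u$:

* **(Q1)** $P_0$ and every $P_{u,j}$ give each symbol probability at least some $c_0>0$.
* **(Q2)** $\sum_j\mathrm{TV}(P_{u,j},P_0)^2\le CJ$.
* **(Q3)** $E[S\mid u]=d\,(1-P_0(0))+o(\sqrt d)$.

These follow from Taylor's theorem in $u_j$. The linear term in (Q3) vanishes for $f_t$ and is a multiple of $\sum_ju_j$ for $f_b$.

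From now on we subtract $\bar f$ from every coordinate, while $S$ keeps its meaning. The alphabet lies in $[-1,1]$ and has spacing one. Write $\xi_k$ for the centered training vectors, and set
$$w_k=\langle\xi_k,x\rangle,\qquad m(u)=\sqrt v\,\nu(u),\qquad \theta_k=\langle m(u^{(k)}),m(u)\rangle,\qquad V=dv^2 .$$
Then $\theta/\sqrt V=a_*(u)$ and $\theta_k^2\le Cd/n$. Given $\xi_k$ and $S$, the number $w_k$ is equivalent to the original inner product, and it lies in a known coset of $\mathbb Z$. Put $t_0=\lceil d/\log^3d\rceil$.

**Upper bound in (a).** The classifier can draw each $u^{(k)}$ from its law given $(x_k,y_k)$. This preserves the joint distribution, so we may regard these vectors as known.

We use the following theorem of Rio (2009). If $\zeta_j$ are independent and centered, with total variance one, then the quadratic Wasserstein distance satisfies $W_2(\sum\zeta_j,N(0,1))^2\le C\sum E\zeta_j^4$.

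Given $x$ and all component means, the $w_k$ are independent. Let $V_k$ be their variances. Since the summands are bounded, rescaling Rio's bound gives
$$W_2\big(w_k,N(\theta_k,V)\big)^2\le C\Big(1+\langle m(u^{(k)}),x-m(u)\rangle^2+(V_k-V)^2/V\Big).$$
By (Q2), $E(V_k-V)^2\le CdJ$, so the right side has expectation at most $CJ$.

Let the classifier add independent $N(0,\eta V)$ noise to each $w_k$, where $\eta=\sqrt{nJ/d}$. By convexity of relative entropy, the result has expected relative entropy at most $CnJ/(\eta V)\to0$ from $N(\theta,(1+\eta)VI)$. Applying the Bayes rule of this Gaussian problem and using (1) gives $R_n(f)\le\mathcal E_n(f)+o(1)$.

**Part (b).** The set $\mathcal T=\{z:P_0^{\otimes d}(z)\ge e^{-(1+\varepsilon/2)Hd}\}$ has at most $e^{(1+\varepsilon/2)Hd}$ elements. By (Q1) and (Q2), it contains $x$ with probability tending to one.

Split its other elements according to whether their Hamming distance from $x$ is at most $t_0$. By Lemma 10, the probability that one of them gives the same $w_1,\dots,w_n$ is at most
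$$(3d)^{t_0}(1-c_0)^n+e^{(1+\varepsilon/2)Hd}\,(C/\sqrt{t_0})^n\to0 .$$
So the classifier can recover $x$ and apply the Bayes rule. No classifier does better, since the training set is independent of $(x,y)$. ∎

### A.4 Proof of Theorem 5: lower bounds in (a) and (c)

Condition on the training labels and on $u^{(1)},\dots,u^{(n)}$. All estimates are uniform in them. The $\xi_k$ now have independent coordinates. Let $o_k$ be the observed similarity: $w_k$ in case (a), and its $M$-valued version in case (c).

We give the classifier some coordinates of $x$ for free, and call them *pins*. Let $j_1,j_2,\dots$ be independent uniform indices, and define
$$\mathcal F_{k,\ell}=\sigma\big(S,\ (\xi_i,o_i)_{i\le k},\ (j_r,x_{j_r})_{r\le\ell}\big),\qquad k\le n,\quad \ell\le2\lceil\sqrt{nd}\rceil .$$
Let $x'$ be a conditionally independent copy of $x$ given $(\mathcal F_{k,\ell},u)$. An event is *negligible* if its probability is smaller than every power of $1/d$, uniformly in $k$ and $\ell$.

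The next lemma is the only place where the threshold enters.

**Lemma 11.** Fix $\delta>0$. If $(P_u\otimes P_u)(A_u)\le e^{-\delta d}$ for every $u$, then $\{(x,x')\in A_u\}$ is negligible.

*Proof.* Condition on $u$ and on the pinned indices. Given the $\xi_i$, let $O(z)$ be the observation produced by a test vector $z$, and let $h(z)=P_u\{z':O(z')=O(z)\}$. The pair $(x,x')$ has conditional law
$$P_u(z)P_u(z')\,\mathbb 1\{O(z)=O(z')\}/h(z).$$
Fix a small $\gamma>0$.

In case (c), $O$ takes at most $N=3^\ell(d+1)M^k=e^{o(d)}$ values. So $h(x)\ge e^{-\gamma d}/N$ except with probability $e^{-\gamma d}$. The probability in question is at most $e^{-\gamma d}+Ne^{(\gamma-\delta)d}$.

In case (a), Hoeffding's inequality and (Q1)–(Q2) show that, outside a negligible event,
$$\max_i|w_i|\le\sqrt d\log d,\qquad P_u(x)\le e^{-(H-\gamma)d}.$$
The first bound leaves at most $N=d^{k/2}e^{o(d)}$ values of $O$, because $k\log\log d=o(d)$. As before, we may assume $h(x)\ge e^{-\gamma d}/N$. The remaining probability is at most
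$$Ne^{\gamma d}\sum P_u(z)P_u(z')\,P_\xi\big(O(z)=O(z')\big),$$
where the sum is over $(z,z')\in A_u$ with $P_u(z)\le e^{-(H-\gamma)d}$.

For pairs at Hamming distance above $t_0$, Lemma 10 bounds the last factor by $(C/\sqrt{t_0})^k=d^{-k/2}e^{o(d)}$. They contribute at most $e^{(\gamma-\delta+o(1))d}$.

For each $z$, at most $(3d)^{t_0}=e^{o(d)}$ vectors $z'$ lie within distance $t_0$, and each has $P_u(z')\le c_0^{-t_0}P_u(z)$. These pairs contribute at most
$$d^{k/2}e^{(2\gamma-H+o(1))d}\le e^{(2\gamma-\varepsilon H+o(1))d}.$$
Take $\gamma<\min(\delta,\varepsilon H/2)$. ∎

Fix $\eta\in(0,\frac12)$, $k<n$ and $\ell$. Abbreviate $\mathcal F=\mathcal F_{k,\ell}$, $\xi=\xi_{k+1}$, $w=w_{k+1}$ and $\theta=\theta_{k+1}$. Note that $\xi$ is independent of $(x,x',u,\mathcal F)$. Put
$$m=E\xi,\qquad \tilde\xi=\xi-m,\qquad [z,z']=\sum_j\operatorname{Var}(\xi_j)z_jz_j',$$
$$\bar x=E[x\mid\mathcal F],\qquad a=x-\bar x,\qquad a'=x'-\bar x,\qquad \hat V=\max\{E([a,a]\mid\mathcal F),\,(1-\eta)V\}.$$
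Let $p$ be the law of $w$ given $(\mathcal F,u,\xi)$. Let $q_t$ be the law $N(t+\langle\tilde\xi,\bar x\rangle,\hat V)$, rounded to the nearest point of the coset containing $w$. Finally, set
$$\delta_{k,\ell}=\frac1d\sum_jI(u;x_j\mid\mathcal F)+\frac1{d^2}\sum_{i,j}I(x_i;x_j\mid\mathcal F,u).$$

**Lemma 12.** For $t\in\{0,\theta\}$ and large $d$,
$$E\,\mathrm{KL}(p\,\|\,q_t)\le C\Big(\delta_{k,\ell}+\frac{J+E(\theta-t)^2}{d}\Big).$$

*Proof.* Define $b=x-x'$ and the bounded variables
$$\alpha=\frac{[a,a]}{\hat V}-1,\qquad\alpha'=\frac{[a',a']}{\hat V}-1,\qquad\rho=\frac{[a,a']}{\hat V}.$$

*Step 1: a good event.* Fix $\gamma>0$. By Hoeffding's inequality, (Q2) and Lemma 11, outside a negligible event the numbers
$$\langle x,x'\rangle,\qquad [x,x'],\qquad [x,x]-V,\qquad [x',x']-V$$
are at most $\gamma d$ in absolute value, and at least $c_0^2d$ entries of $b$ equal $\pm1$.

Jensen's inequality gives $\|\bar x\|^2\le E(\langle x,x'\rangle\mid\mathcal F)$. Apply Markov's inequality to the conditional probability of the exceptional event. Outside a negligible event, this gives $\|\bar x\|^2\le2\gamma d$ and then $E([a,a]\mid\mathcal F)=V+O(\sqrt\gamma\,d)$.

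Choose $\gamma$ small. Then $E(\alpha\mid\mathcal F)=0$ outside a negligible event. Moreover, the event
$$\Gamma=\{|\alpha|,|\alpha'|,|\rho|\le\tfrac1{10},\ \text{and at least }c_0^2d\text{ entries of }b\text{ equal }\pm1\}$$
has negligible complement.

*Step 2: moments.* Write $E_*$ for expectation given $(\mathcal F,u)$. Let $U_j$ be the total variation distance between the laws of $x_j$ given $(\mathcal F,u)$ and given $\mathcal F$. Let $T_{ij}$ be the distance between the joint law of $(x_i,x_j)$ given $(\mathcal F,u)$ and the product of its marginals.

Put $U^2=d^{-1}\sum U_j^2$ and $T^2=d^{-2}\sum T_{ij}^2$. Both are at most one, and Pinsker's inequality gives $E(U^2+T^2)\le\delta_{k,\ell}$.

We have $|E_*a_j|\le CU_j$ and $|E_*a_ia_j|\le C(T_{ij}+U_iU_j)$. Since $a$ and $a'$ are independent and identically distributed under $E_*$,
$$E_*\rho\le CU^2,\qquad E_*\rho^2\le C(T^2+U^4).$$
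When $E(\alpha\mid\mathcal F)=0$, we also have $|E_*\alpha|\le CU$ and $E_*\alpha^2\le C(T+U^2)$. Moreover, $E_*\alpha\alpha'=(E_*\alpha)^2$ and $E_*(\alpha\alpha')^2=(E_*\alpha^2)^2$. Hence
$$E\rho,\quad E\rho^2,\quad E\alpha\alpha',\quad E(\alpha\alpha')^2\ \le\ C(\delta_{k,\ell}+1/d).\tag{2}$$

*Step 3: reduction to a collision probability.* Put
$$s=\langle\tilde\xi,a\rangle/\sqrt{\hat V},\qquad r=\langle m,x-m(u)\rangle,\qquad r'=\langle m,x'-m(u)\rangle .$$
Each of $r,r'$ is sub-Gaussian with variance proxy $CJ$, and
$$w=\theta+r+\langle\tilde\xi,\bar x\rangle+\sqrt{\hat V}s.$$
Jensen's inequality on the rounding interval gives
$$-\log q_t(w)\le\tfrac12\log(2\pi\hat V)+\frac{(\theta-t+r+\sqrt{\hat V}s)^2}{2\hat V}+\frac1{24\hat V}.$$
The term linear in $s$ has mean zero, so
$$E\,\mathrm{KL}(p\|q_t)\le E\log\big(p(w)\sqrt{2\pi\hat V}\,e^{s^2/2}\big)+C\,\frac{J+E(\theta-t)^2}d .$$

The variable $s$ is sub-Gaussian. Choose $G=C\sqrt{\log d}$ so that $E[1+s^2;|s|>G]\le d^{-2}$ and $e^{-G^2/2}\le d^{-2}$. Replacing $e^{s^2/2}$ by $1$ on $\{|s|>G\}$ then costs at most $d^{-2}$.

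Now use $\log z\le z-1$ and $p(w)=P(\langle\xi,b\rangle=0\mid x,\mathcal F,u,\xi)$. The resulting integrand is bounded by a power of $d$, so the complement of $\Gamma$ can be discarded. This gives
$$E\,\mathrm{KL}(p\|q_t)\le E[K\mathbb 1_\Gamma]-1+C\,\frac{J+E(\theta-t)^2}d,\tag{3}$$
where
$$K=\sqrt{2\pi\hat V}\;E_\xi\big[e^{s^2/2};\ \langle\xi,b\rangle=0,\ |s|\le G\big].$$

*Step 4: the local estimate.* Work on $\Gamma$. Let $\omega=[a,b]/[b,b]\in[0,1]$ and $z=a-\omega b$. Thus $z$ minimizes $[z,z]$ on the line through $a$ and $a'$. Put
$$\beta=\frac{[b,b]}{\hat V}=2+\alpha+\alpha'-2\rho,\qquad \varsigma=\frac{[z,z]}{\hat V}=\frac{(1+\alpha)(1+\alpha')-\rho^2}{\beta}.$$
Comparison with $(a+a')/2$ gives $\varsigma\le0.6$. Direct calculation gives
$$\beta(1-\varsigma)=(1-\rho)^2-\alpha\alpha'.\tag{4}$$
On the event $\langle\xi,b\rangle=0$ we have $\langle\tilde\xi,b\rangle=r'-r$. Therefore
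$$s=\langle\tilde\xi,z\rangle/\sqrt{\hat V}-\lambda,\qquad\lambda=\omega(r-r')/\sqrt{\hat V}.$$

For a standard normal $g$ and $|s|\le G$,
$$e^{s^2/2}\le(1+Cd^{-2})\,E_g[e^{gs};|g|\le2G].\tag{5}$$
Fix $|g|\le2G$, and tilt the law of $\xi$ by $\exp(g\langle\tilde\xi,z\rangle/\sqrt{\hat V})$. The coordinates stay independent, and each symbol has probability at least $c_0/2$.

Let $Z(g)$ be the normalizing constant, and let $W(g)$ be the tilted variance of $\langle\xi,b\rangle$. Each coordinate is tilted by $O(|g|/\sqrt d)$. Taylor expansion of the coordinate cumulant generating functions gives
$$\log Z(g)=\tfrac12\varsigma g^2+c_3g^3+O(g^4/d),\qquad \log W(g)=\log(\beta\hat V)+c_1g+O(g^2/d),$$
where $c_1,c_3=O(d^{-1/2})$ do not depend on $g$. Applying Lemma 10 to the tilted law yields
$$\sqrt{2\pi\hat V}\,E_\xi[e^{gs};\langle\xi,b\rangle=0]\le\beta^{-1/2}\exp\Big(\tfrac12\varsigma g^2+\psi(g)+C\frac{1+g^4}d\Big),$$
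where $\psi(g)=c_3g^3-(\lambda+c_1/2)g$.

The function $\psi$ is odd. Averaging over $\pm g$ replaces $e^\psi$ by $\cosh\psi\le1+\psi^2e^{|\psi|}$, which removes the terms of order $d^{-1/2}$. The averaged bound is at most
$$\beta^{-1/2}e^{\varsigma g^2/2}\Big(1+C(\lambda^2+1/d)(1+g^6)e^{|\lambda g|}\Big).$$
Integrating over $g$, and using (4), (5) and $\varsigma\le0.6$, we obtain
$$K\le\big((1-\rho)^2-\alpha\alpha'\big)^{-1/2}+C(\lambda^2+1/d)e^{C\lambda^2}.$$
The first term is at most $1+\rho+\alpha\alpha'/2+C\rho^2+C(\alpha\alpha')^2$. The second has expectation at most $CJ/d$ on $\Gamma$, because $\lambda^2\le C(r^2+r'^2)/d$ and $J=o(d)$. Combining this with (2) and (3) proves the lemma. ∎

**Choosing the number of pins.** Let $I_\ell=I(u;\mathcal F_{n,\ell})$. It increases with $\ell$, and (Q1)–(Q2) give $I_\ell\le I(u;x)\le CJ$.

The first term of $\delta_{k,\ell}$ is the information that the next pin gives about $u$. The second is the average over $i$ of the information it gives about $x_i$, given $u$. By the chain rule,
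$$\sum_{\ell<L}\sum_{k<n}\delta_{k,\ell}\le n(I_L+\log3).\tag{6}$$

We also need a bound in the other direction. The pins alone carry information at most $C\ell J/d$ about $u$. Adding $S$ contributes at most $C$. Indeed, $\operatorname{Var}S\le Cd$ bounds its entropy by $\frac12\log d+C$, while Lemma 10 bounds its entropy given $u$ and the pins from below by $\frac12\log d-C$.

Since $q_0$ depends only on $(\mathcal F,\xi)$, the next observation contributes at most $E\,\mathrm{KL}(p\|q_0)$. By Lemma 12, this is at most $C(\delta_{k,\ell}+1/n)$. Hence
$$I_\ell\le C\Big(1+\frac{\ell J}d+\sum_{k<n}\delta_{k,\ell}\Big).\tag{7}$$

First take $L_1=\lceil\sqrt{nd}\rceil$. By (6) and $I_{2L_1}\le CJ$, some $\ell\in[L_1,2L_1)$ has $\sum_k\delta_{k,\ell}\le C$. Then (7) gives $I_{L_1}\le I_\ell\le C$.

Next take $L_2=\lceil n^{3/4}d^{1/4}\rceil\le L_1$. Applying (6) with this improved bound, we find $\ell<L_2$ such that
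$$\sum_{k<n}\delta_{k,\ell}\le Cn/L_2\to0,\qquad \ell J/d\to0.\tag{8}$$
Fix this $\ell$.

**Simulating the observations.** Let $\mathbb P$ be the joint law of $(y,u)$, the pins, $S$ and all $(\xi_k,o_k)$. Define $\mathbb Q$ in the same way, except that each successive $w_{k+1}$ is drawn from $q_{\theta_{k+1}}$. Here $\bar x$ and $\hat V$ are the same functions of the history as under $\mathbb P$. On histories that are impossible under $\mathbb P$, set them to $0$ and $V$.

The chain rule, data processing, Lemma 12 and (8) give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le C\sum_{k<n}\delta_{k,\ell}+CnJ/d\to0 .$$

Next, draw the pins and $S$ from $P_0^{\otimes d}$ instead of $P_u$. We claim that this changes $\mathbb Q$ by $o(1)$ in total variation. For the pins, the expected relative entropy is at most $C\ell J/d\to0$.

Given the pins, the rest of $S$ is a sum of independent Bernoulli variables under either law. The two variances are of order $d$, and their ratio tends to one. The two means differ by $o_P(\sqrt d)$. This follows from (Q3), because the pinned coordinates contribute at most $C\ell\sqrt{J/d}=o(\sqrt d)$ to that difference in expectation. The local limit theorem for Bernoulli sums now proves the claim.

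After this change, all observations can be generated without $(y,u)$ from
$$Y_k=\theta_k+\sqrt{(1-\eta)V}\,g_k,\qquad k\le n,$$
where the $g_k$ are independent standard normals. At step $k$, draw $\xi_k$ and add $\langle\tilde\xi_k,\bar x\rangle$ to $Y_k$. Then add fresh Gaussian noise of variance $\hat V-(1-\eta)V\ge0$, round, and form $o_k$.

Every classifier therefore has error at least $\mathcal R(a_*/\sqrt{1-\eta})-o(1)$. This holds for each fixed $\eta$, and hence for some sequence $\eta\to0$. Averaging over the training components and using (1) proves the lower bounds in (a) and (c). ∎

### A.5 Proofs of Corollaries 6 and 7

In Corollary 6, symmetry gives $\nu(u)=\sqrt\kappa\,u$, and $\kappa$ is bounded away from zero and infinity. Therefore
$$\sqrt{n/d}\,B^{1/2}\nu(u)=\sqrt{\kappa^2n/d}\;(Euu^\top)^{1/2}u .$$
Apply Theorems 4 and 5(a). Lemma 8 absorbs the rounding of $\kappa^2n$.

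In Corollary 7, $\nu(u)=y\nu_0$ for a fixed vector $\nu_0$. So $\mathcal E_n=\Phi(-\Delta)$, where $\Delta=\sqrt{n/d}\,\|\nu_0\|^2=O(1)$. With $m=\sqrt v\,\nu_0$,
$$D_f-\frac12=\frac{\|m\|^2}{\sum_j\operatorname{Var}(x_j\mid y)}=(1+o(1))\frac{\|\nu_0\|^2}{d}.$$
This proves the formula.

For attainment, multiply each centered vector by its label. The test vector $\xi$ and the columns of the training matrix $\Xi$ are then independent and identically distributed, with mean $m$. The centroid rule is correct when $\langle\Xi\mathbf 1,\xi\rangle>0$. Given $\xi$, this sum has mean $n\|m\|^2+O_P(n\sqrt J)$ and variance $ndv^2(1+o_P(1))$. The central limit theorem gives error $\Phi(-\Delta)+o(1)$.

The SVM direction is $\Xi\beta$, where $\beta\ge0$ maximizes $\mathbf 1^\top\beta-\frac12\beta^\top A\beta$ and $A=\Xi^\top\Xi/(dv)$. Write $\beta=\mathbf 1+r$. First-order optimality in the direction of the feasible point $\mathbf 1$ gives $r^\top Ar\le r^\top(I-A)\mathbf 1$. By Lemma 9, $\|r\|^2=o_P(n)$.

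Given the training set, $\langle\Xi r,\xi\rangle$ thus has second moment at most
$$\|r\|^2\big(\|\Xi^\top m\|^2+C\|\Xi\|^2\big)=o_P(nd).$$
This is of smaller order than the variance of the centroid score, so the SVM has the same asymptotic error. ∎
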